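# Undecidability of Collapse and Containment for Multi-Round Electoral Control Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two electoral control types *collapse* if they have the same "yes" instances. Carleton et al. [4] determined all collapses and containments among the 44 standard types, both in the general case (that is, for all election systems at once) and for plurality, veto, and approval voting. They asked what happens beyond those 44.

We study the types obtained by nesting and repeating the standard partition actions, with any number of subelections per round and with both tie-handling rules available. We prove that general-case collapse is undecidable, already for destructive types with at most 13 rounds. We also prove that containment is undecidable in the general case, for plurality, and for veto, already for constructive types that partition only candidates and have at most 11 rounds. All four problems are $\Pi^0_1$-complete.

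For types that partition only candidates we give two positive results. Under approval voting, collapse and containment are decidable. In the general case, we characterize both relations for constructive, unique-winner types in which ties always promote.

## 1 Introduction

Electoral control models attempts by an election's chair to obtain a desired result by changing the election's structure [1, 13]. The literature on control is organized by attack type, so it matters whether two types are really different. Hemaspaandra, Hemaspaandra, and Menton [12] found seven pairs of standard types that are not. Carleton et al. [4] proved that there are no further such pairs among the 44 standard types, and they classified every compatible pair under plurality, veto, and approval voting.

Now imagine a referee who has taken these papers to heart. A submission arrives that studies a new type, perhaps with three districts, or with heats, semifinals, and a final. The referee wants to check that it is not an old type in disguise. Since a new type may arrive every week, she would like a program that reads two definitions and reports whether they collapse. This seems a modest request. The seven known general collapses have short proofs, and the known separations have small witnesses.

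We prove that no such program exists, even if the definitions use only the ingredients of the standard partition types: splitting the candidates, splitting the voters, granting byes, holding a subelection under one of the two usual tie rules, and sending the survivors onward. Our main results are the following.

- It is undecidable whether two destructive types of this kind, with at most 13 rounds, collapse for all election systems (Theorem 3.7). This remains so if we consider only neutral systems with polynomial-time winner problems.
- It is undecidable whether one constructive type of this kind is contained in another, even if both partition only candidates and have at most 11 rounds. This holds in the general case, for plurality, and for veto (Theorems 3.6 and 3.10).

The number of subelections in a round is unbounded in both results, and both tie rules are used.

Why does this matter? The classification in [4] proceeds by proving some relationships and finding counterexamples to all the others. Both halves of that method break down for multi-round types. Smallest counterexamples have no computable size bound, and every consistent, effectively axiomatized extension of Peano arithmetic fails to prove some true collapse (Corollary 3.8).

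The source of the difficulty is topological. Consider all the ways to divide a large set of candidates between two subelections. If the chair can never reach the goal, then the winners of those subelections must change gradually as candidates move from one side to the other. We arrange for this gradual change to describe the contraction of a loop in a given simplicial complex. Whether a loop can be contracted is undecidable.

We also locate two limits of the phenomenon, both for types that partition only candidates. It does not occur under approval voting (Theorem 3.11). For constructive, unique-winner types in the general case, it does not occur without the ties-eliminate rule (Theorem 3.9).

## 2 Preliminaries

We use the model of [4]. An election $(C,V)$ consists of a finite candidate set and a finite multiset of votes. Votes are linear orders, except in Section 3.3. An election system $\mathcal E$ returns a possibly empty winner set $\mathcal E(C,V)\subseteq C$. In a subelection, the votes are restricted to the candidates present. A system is *neutral* if it commutes with renaming candidates.

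**Definition 2.1.** *Schemes*, and their possible *outcomes* on an election $(X,V)$, are defined recursively.

1. $\mathrm{Bye}$ has outcome $X$.
2. $\mathrm{TP}$ (ties promote) has outcome $\mathcal E(X,V)$.
3. $\mathrm{TE}$ (ties eliminate) has outcome $\mathcal E(X,V)$ if that set has exactly one member, and $\emptyset$ otherwise.
4. In $s\parallel t$, the chair partitions $X$ into $X_1,X_2$. An outcome is the union of an outcome of $s$ on $(X_1,V)$ and an outcome of $t$ on $(X_2,V)$.
5. In $s\otimes t$, the chair partitions $V$ into $V_1,V_2$. An outcome is the union of an outcome of $s$ on $(X,V_1)$ and an outcome of $t$ on $(X,V_2)$.
6. An outcome of $s;t$ is an outcome of $t$ on $(Y,V)$, where $Y$ is an outcome of $s$ on $(X,V)$.

As usual, parts may be empty. The three operations are associative. We write $s^\circ$ for $s\parallel\mathrm{Bye}$, in which the chair sends any subset through $s$ and gives the others a bye.

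**Definition 2.2.** The triple $(C,V,p)$ belongs to $\mathcal E$-CC-$s$-NUW if $s$ has an outcome $Y$ on $(C,V)$ such that $p$ is a winner of the final election $(Y,V)$. For the destructive type DC-$s$-NUW, we ask instead that $p$ not be a winner of $(Y,V)$. The UW types replace "winner" by "unique winner."

The 24 standard partition types arise from $\tau^\circ$ (partition of candidates), $\tau\parallel\tau$ (run-off partition of candidates), and $\tau\otimes\tau$ (partition of voters), where $\tau\in\{\mathrm{TP},\mathrm{TE}\}$.

One type is *contained* in another under $\mathcal E$ if its set of "yes" instances is a subset of the other's. The two *collapse* if the sets are equal. A relationship holds in the *general case* if it holds for every $\mathcal E$.

A failure of containment is witnessed by one input together with the winner sets of its finitely many subelections. So the collapse and containment problems belong to $\Pi^0_1$, the class of complements of recursively enumerable sets. This holds in the general case and for each fixed computable system.

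A *slot* is an occurrence of TP or TE in a scheme. A *run* is a complete choice of partitions by the chair, and it places one subelection in each slot. Slot $\alpha$ *precedes* slot $\beta$ if some subexpression $s;t$ has $\alpha$ in $s$ and $\beta$ in $t$. The *depth* of a scheme is the number of slots in a longest chain of this partial order. The associated types have one more *round* than that, namely the final.

A *candidate scheme* is a scheme without $\otimes$. Its outcomes depend only on the *choice function* $f(X)=\mathcal E(X,V)$, so we identify each of its subelections with a set of candidates. We call $f$ *selective* if $f(\{x\})=\{x\}$ for all $x$, and $\emptyset\ne f(X)\ne X$ whenever $\|X\|\ge2$.

Finally, we describe the problem from which we reduce. A *framed complex* is a finite simplicial complex $K$ with a distinguished cycle through four distinct vertices. The edges of the cycle are called $\mathit{bottom}$, $\mathit{right}$, $\mathit{top}$, and $\mathit{left}$, in that order. We say that $K$ is *fillable* if some continuous map $[0,1]^2\to|K|$ sends each side of the square into the edge of the same name. This is equivalent to the cycle being null-homotopic.

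**Fact 2.3.** *The halting problem many-one reduces to fillability.*

**Proof.** By the Novikov–Boone theorem, the halting problem many-one reduces to deciding whether a word $w$ is trivial in a finitely presented group [15, Chapter 12]. Add a generator $c$ and the relator $c^{-1}w$, and form the presentation complex. Subdivide each generator's loop into four edges. Triangulate each 2-cell using a ring of new interior vertices and a new center. The resulting simplicial complex has the given group as its fundamental group, and the loop $c$ represents $w$. ∎

## 3 Results

### 3.1 The General Case and Plurality

All our undecidability results come from one reduction.

**Theorem 3.1.** *From a framed complex $K$ one can compute candidate schemes $P^*$ and $Q^*$ of depth 10 with the following properties.*

1. *If $K$ is not fillable, then for every choice function and every input set, each outcome of $P^*$ is an outcome of $Q^*$.*
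2. *If $K$ is fillable, then there are a set $C$, a candidate $p\in C$, and a selective choice function $f$ on $C$ such that $\{p\}$ is an outcome of $P^*$ on $C$, whereas $p\notin f(Y)$ for every outcome $Y$ of $Q^*$ on $C$.*

We first restate fillability in terms of dividing a set in two. We then define the schemes and prove the two parts as Lemmas 3.3 and 3.4.

#### Labelings

Let $\Gamma_1$ be the set of vertices of $K$ and $\Gamma_2$ the set of its simplices, regarded as disjoint sets. A *labeling* consists of disjoint finite sets $T_A,T_B$ and functions $g_i:2^{T_A\cup T_B}\to\Gamma_i$ for $i=1,2$. For nonempty $D\subseteq\{A,B\}$, let $T_D=\bigcup_{a\in D}T_a$.

A triple $(D,v,\sigma)$ with $v\in\Gamma_1$ and $\sigma\in\Gamma_2$ is *bad* in the following cases:

- $D=\{A,B\}$ and $v\notin\sigma$;
- $D=\{A\}$, and $v\notin\mathit{bottom}$ or $\sigma\not\subseteq\mathit{top}$;
- $D=\{B\}$, and $v\notin\mathit{left}$ or $\sigma\not\subseteq\mathit{right}$.

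A *violation* consists of a set $D$ and disjoint $W_1,W_2\subseteq T_D$ such that $\|T_D-(W_1\cup W_2)\|\le2$ and $(D,g_1(W_1),g_2(W_2))$ is bad.

**Lemma 3.2.** *$K$ is fillable if and only if some labeling has no violation. In any such labeling, $T_A$ and $T_B$ are nonempty.*

**Proof.** Suppose that a labeling has no violation. Order $T_A$ and $T_B$, and let their sizes be $m$ and $n$. Let $W(i,k)$ consist of the first $i$ members of $T_A$ and the first $k$ members of $T_B$. Put
$$h(i,k)=g_1(W(i,k)),\qquad \sigma(i,k)=g_2\big((T_A\cup T_B)-W(i,k)\big).$$
Taking $D=\{A,B\}$ shows that $h(i',k')\in\sigma(i,k)$ for all grid points with $i'\in\{i-1,i\}$ and $k'\in\{k-1,k\}$. So the four corners of each grid cell are mapped into a common simplex.

Taking $D=\{B\}$, $W_1=W(0,k)$, and $W_2=T_B-W_1$ shows that $h(0,k)\in\mathit{left}$ and $h(m,k)\in\sigma(m,k)\subseteq\mathit{right}$. Likewise, $h(i,0)\in\mathit{bottom}$ and $h(i,n)\in\mathit{top}$. Opposite edges are disjoint, so $m,n\ge1$. Extending $h$ bilinearly over each cell fills $K$.

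Conversely, let $\varphi$ fill $K$. The open stars of the vertices cover $|K|$. By the Lebesgue number lemma, there is an $n\ge1$ such that $\varphi$ maps every closed $\ell_\infty$-ball of radius $2/n$ in the square into some open star. Take $\|T_A\|=\|T_B\|=n$, and put
$$x(W)=\big(\|W\cap T_A\|/n,\ \|W\cap T_B\|/n\big).$$
Let $g_1(W)$ be a vertex whose open star contains the image of the ball around $x(W)$. Let $g_2(W)$ be the smallest simplex containing $\varphi((1,1)-x(W))$.

Recall that a point lies in the open star of $v$ exactly if $v$ belongs to the smallest simplex containing that point. Consider a possible violation. If $D=\{A,B\}$, then $x(W_1)$ and $(1,1)-x(W_2)$ are within distance $2/n$, so $g_1(W_1)\in g_2(W_2)$. If $D=\{B\}$, these points lie on the left and right sides respectively, so $g_1(W_1)\in\mathit{left}$ and $g_2(W_2)\subseteq\mathit{right}$. The case $D=\{A\}$ is symmetric. ∎

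#### The schemes

We use a finite set of indices called *teams*:

- two *grid teams*, $A$ and $B$;
- a *label team* $\ell_\gamma$ for each $\gamma\in\Gamma_1\cup\Gamma_2$;
- a *judge* $j_\gamma$ for each $\gamma\in\Gamma_1\cup\Gamma_2$, and two further judges $j_3,j_4$.

Every judge *covers* both grid teams. In addition, $j_\gamma$ covers $\ell_\gamma$.

Give the teams distinct *widths* $w_a\ge2$, with the two largest going to the grid teams. Define
$$\mathrm{Open}_a=(\underbrace{\mathrm{TP}\parallel\cdots\parallel\mathrm{TP}}_{w_a});\mathrm{TP},
\qquad
\mathrm{Close}_a=\begin{cases}\mathrm{TP};\mathrm{TP}&\text{if $a$ is a judge,}\\ \mathrm{TP}&\text{otherwise.}\end{cases}$$
We call the first $w_a$ slots of $\mathrm{Open}_a$ its *heats* and the last slot its *run-off*.

Let $Z$ consist of nine copies of $\mathrm{TE}^\circ$ in sequence. For a set $I$ of teams, put
$$\mathrm{Open}_I=\Big(\mathop{\big\Vert}_{a\in I}\mathrm{Open}_a\Big)^\circ,
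\qquad
\mathrm{Rest}_I=Z\parallel\mathop{\big\Vert}_{a\notin I}(\mathrm{Open}_a;\mathrm{Close}_a).$$
Let $P=\mathrm{Rest}_\emptyset$. We compare $P$ with a finite family $\mathcal Q$ that has two kinds of members.

*Challenges.* For each judge $j$ and each team $a$ that it covers, $\mathcal Q$ contains
$$\big(\mathrm{Open}_{\{j,a\}};\mathrm{TE}^\circ;\mathrm{TE}^\circ;\mathrm{Close}_a^\circ\big)\parallel\mathrm{Rest}_{\{j,a\}}.$$

*Tests.* For each bad triple $(D,v,\sigma)$, write $j_1=j_v$ and $j_2=j_\sigma$. Let $I_i=\{j_i\}\cup\{\ell_\gamma\mid\gamma\in\Gamma_i\}$ for $i=1,2$, and let $I_i=\{j_i\}$ for $i=3,4$. Then $\mathcal Q$ contains the sixteen schemes
$$\Big(\mathrm{Open}_D;\mathop{\big\Vert}_{i=1}^{4}(\mathrm{Open}_{I_i};\mathrm{End}_i)\Big)\parallel\mathrm{Rest}_{D\cup I_1\cup I_2\cup I_3\cup I_4},$$
where each $\mathrm{End}_i$ is independently one of the following.

- The *normal ending*, which is $\mathrm{TE}^\circ;\mathrm{TE}^\circ;\mathrm{Close}_{j_i}^\circ$ for $i=1,2$, and $\mathrm{TE}^\circ;\mathrm{Close}_{j_i}^\circ$ for $i=3,4$.
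- The *tie ending*, which is $\mathrm{TE}^\circ;\mathrm{TE}^\circ;\mathrm{TE}^\circ$.

Finally, put
$$P^*=P;\mathrm{TE},\qquad Q^*=\mathop{\big\Vert}_{Q\in\mathcal Q}(Q;\mathrm{TE}).$$

Every $Q\in\mathcal Q$ has the following properties.

- **(S1)** $Z$ runs in parallel with the remainder of $Q$, which has depth at most 8.
- **(S2)** Each $\mathrm{Open}_a$ occurs exactly once. Any slot that precedes its heats belongs to $\mathrm{Open}_b$ for a wider team $b$.
- **(S3)** Every TP slot belongs to an Open or a Close, and nothing in $Q$ follows a Close.

In particular, $P^*$ and $Q^*$ have depth 10.

The idea is that each member of $\mathcal Q$ lacks some of the Close steps of $P$. The chair must find another way to remove the candidates whom those steps would have eliminated. If no challenge does this, then the judges can remove individual candidates from the teams they cover, and a violation provides a test that does it.

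**Lemma 3.3.** *Part 1 of Theorem 3.1 holds.*

**Proof.** Fix a choice function $f$ and a run of $P$ with outcome $G$. It suffices to obtain $G$ from some $Q\in\mathcal Q$, since in $Q^*$ the chair can send everyone to that branch.

In the given run, let $F_a$ be the outcome of $\mathrm{Close}_a$ and let $T_a$ be the set of candidates eliminated there. Thus $\mathrm{Open}_a$ has outcome $F_a\cup T_a$. Call the members of $T_a$ the *tokens* of $a$.

In any $Q$, the chair can repeat the given run in $Z$, in every Open, and in the Close steps of the Rest part. He can give the members of each remaining $F_a$ byes to the end. So his task is to eliminate the remaining tokens and nobody else.

Let $u(X)$ be the outcome of TE on $X$. We distinguish three cases.

*Case 1: $u(T_j)=\emptyset$ for some judge $j$.* Use the challenge for $j$ and $A$. Eliminate $T_j$ in a TE slot, and send $F_A\cup T_A$ through $\mathrm{Close}_A$.

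In the other two cases, write $u(T_j)=\{z_j\}$ for each judge $j$.

*Case 2: some judge $j$ covers a team $a$ with a token $x$ such that $u(\{x,z_j\})=\{x\}$.* Use the challenge for $j$ and $a$. Hold the subelection $T_j$, then the subelection $\{x,z_j\}$. This eliminates exactly $T_j$. Now send $F_a\cup T_a$ through $\mathrm{Close}_a$.

*Case 3: neither of the above.* Then
$$u(\{x,z_j\})\subseteq\{z_j\}\quad\text{whenever $x$ is a token of a team covered by $j$.}\tag{1}$$

For $i=1,2$, let $L_i=\bigcup_{\gamma\in\Gamma_i}T_{\ell_\gamma}$. For $W\subseteq T_A\cup T_B$, put $g_i(W)=\gamma$ if $u(L_i\cup W)$ consists of a token of $\ell_\gamma$. If there is no such $\gamma$, choose $g_i(W)\in\Gamma_i$ arbitrarily.

By Lemma 3.2, this labeling has a violation $D,W_1,W_2$. Split the remaining members of $T_D$ into sets $W_3,W_4$ of size at most one. Use a test for $(D,g_1(W_1),g_2(W_2))$, and send $W_i$ to $\mathrm{End}_i$. For $i=1,2$, hold $L_i\cup W_i$ in the first slot of $\mathrm{End}_i$.

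In each of the four endings, the tokens now left are $T_j$, where $j=j_i$, and at most one other token $x$. If $x$ exists, it belongs to a grid team or to $\ell_{g_i(W_i)}$, so (1) applies to it. Finish as follows.

- If there is no $x$, use the normal ending and send $F_j\cup T_j$ through $\mathrm{Close}_j$.
- If $u(\{x,z_j\})=\{z_j\}$, use the normal ending. Hold $\{x,z_j\}$, and then send $F_j\cup T_j$ through $\mathrm{Close}_j$.
- If $u(\{x,z_j\})=\emptyset$, use the tie ending. Hold $T_j$, and then hold $\{x,z_j\}$.

In each case exactly the tokens are eliminated, and the outcome is $G$. ∎

For the other direction we must defeat every strategy of the chair, including those that use slots for unintended purposes.

**Lemma 3.4.** *Part 2 of Theorem 3.1 holds.*

**Proof.** Fix a labeling $T_A,T_B,g_1,g_2$ without violations. Fix an integer $N$ larger than $\|\mathcal Q\|$ and larger than every width.

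*The candidates.* There are $p$, ten *guards* $q_0,\dots,q_9$, and the members of the teams. Team $a$ consists of disjoint groups $H_{a,1},\dots,H_{a,w_a}$. Group $H_{a,i}$ contains one *sentry* $s_{a,i}$ and $N$ *finalists*. Group $H_{a,1}$ also contains a *marker* $m_a$ and a set $T_a$ of *tokens*.

For the grid teams, the token sets are those of the labeling. Each label team has one token, and each judge has $T_j=\{y_j,y'_j\}$. Define $L_1,L_2$ as before. Let $F_a$ be the set of finalists of team $a$, and let
$$G=\{p,q_0\}\cup\bigcup_aF_a.$$

*The choice function.* The following sets are called *scripted*.

| $X$ | $f(X)$ |
|---|---|
| $H_{a,i}$ | $H_{a,i}-\{s_{a,i}\}$ |
| $F_a\cup T_a\cup\{m_a\}$ | $F_a\cup T_a$ |
| $F_a\cup T_a$, for $a$ not a judge | $F_a$ |
| $F_j\cup T_j$, for a judge $j$ | $F_j\cup\{y'_j\}$ |
| $F_j\cup\{y'_j\}$ | $F_j$ |
| $\{q_{i-1},q_i\}$, for $1\le i\le9$ | $\{q_{i-1}\}$ |
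| $G$ | $\{p\}$ |

Every other nonempty set has exactly one winner. To define it, fix a ranking of all candidates with the following blocks, from highest to lowest:

1. the guards, from $q_9$ down to $q_0$;
2. the sentries, with wider teams first and with $s_{a,1}$ first within team $a$;
3. the markers, and the tokens of teams that are not judges;
4. the tokens $y_j$;
5. the tokens $y'_j$;
6. the finalists, and then $p$.

The winner of an unscripted set $X$ is its highest-ranked member, with two exceptions.

- **(E1)** If $y_j\in X$ and $X-T_j$ consists of a single token of a team covered by $j$, then $y_j$ wins.
- **(E2)** If $X=L_i\cup W$ with $W\subseteq T_A\cup T_B$, then the token of $\ell_{g_i(W)}$ wins.

This $f$ is selective, and $p$ wins only in $\{p\}$ and in $G$.

In $P$, send each team through its own Open and Close, with one group per heat. In $Z$, hold $\{q_8,q_9\},\dots,\{q_0,q_1\}$ in that order, and give $p$ byes. The outcome is $G$, so $P^*$ has outcome $\{p\}$.

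Now suppose, for a contradiction, that some run of $Q^*$ on the set $C$ of all candidates has an outcome $Y$ with $p\in f(Y)$. Every branch ends in TE, so $\|Y\|\le\|\mathcal Q\|<\|G\|$. Hence $Y=\{p\}$.

**Step 1: A single $Q\in\mathcal Q$ receives all of $C$ and has outcome $G$.**

Guard $q_9$ can be eliminated only in $\{q_8,q_9\}$. After that subelection, $q_8$ can be eliminated only in $\{q_7,q_8\}$, and so on. After $\{q_0,q_1\}$, guard $q_0$ can be eliminated only in $G$.

These ten subelections occupy a chain of slots. By (S1), they occupy the nine slots of $Z$ in one branch $Q;\mathrm{TE}$, followed by that branch's last slot. So $Q$ has outcome $G$.

No other branch receives a finalist, so every nonempty subelection in another branch has exactly one winner. A nonempty input to such a branch would therefore contribute a member other than $p$ to $Y$. Thus $Q$ receives all of $C$.

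From now on we consider only the run of $Q$. The guards stay in $Z$ and fill its slots, so $G$ is not a subelection of this run. Neither $p$ nor any finalist is eliminated. This has two consequences.

- **(F1)** Every subelection containing two finalists is scripted.
- **(F2)** Outside $Z$, every subelection in a TE slot is unscripted.

**Step 2: The heats of each $\mathrm{Open}_a$ are exactly the groups of team $a$.**

We use induction from the widest team downward. Assume the claim for all teams wider than $a$. By (S2), the sentries of those teams take part only in their own groups' subelections. So $s_{a,1}$ is the highest-ranked member of every subelection that it enters. It is eliminated, so $H_{a,1}$ is held in some slot. By (F2), that is a TP slot.

The slot is not in a Close. If it were the last slot of a Close, then $m_a$ would belong to the outcome of $Q$. If it were the first of two, then the next subelection would be the unscripted set $H_{a,1}-\{s_{a,1}\}$, contrary to (F1).

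Nor is the slot a run-off. Since $N$ exceeds every width, two finalists of $H_{a,1}$ would have come from the same heat. That heat is scripted, and it is not $H_{a,1}$, since $s_{a,1}$ cannot be eliminated twice. So it would promote all of $F_a$ to the run-off. But $F_a\not\subseteq H_{a,1}$.

Thus $H_{a,1}$ is a heat of some $\mathrm{Open}_b$. The run-off of $\mathrm{Open}_b$ is scripted by (F1), and it contains $m_a$ but not $s_{a,1}$. It is therefore $F_a\cup T_a\cup\{m_a\}$.

For each $i\ge2$, two finalists of $H_{a,i}$ share a heat of $\mathrm{Open}_b$. That heat is scripted and does not contain all of $F_a$, so it is $H_{a,i}$. Hence $w_b\ge w_a$. The Opens of wider teams are already occupied, so $b=a$. This proves the claim.

In particular, $\mathrm{Open}_a$ has outcome $F_a\cup T_a$, and no token is eliminated in any Open.

**Step 3: Which tokens can survive the TE slots of an ending.**

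Here "ending" means an $\mathrm{End}_i$ of a test or the part $\mathrm{TE}^\circ;\mathrm{TE}^\circ;\mathrm{Close}_a^\circ$ of a challenge. By Step 2, the input to an ending consists of a nonempty set of tokens, some finalists, and possibly $p$.

By (F2), a TE subelection that contains a token has a token as its unique winner. It therefore contains only tokens, and some token survives all the TE slots. This rules out tie endings.

All surviving tokens must enter the Close. Its first subelection must be scripted, since otherwise a token wins and survives to the end. The Close must remove every token, and by (F1) it cannot go on to hold the unscripted subelection $F_b$ for any team $b$. The table now shows that the set of tokens surviving the TE slots is

- $T_j$ for a judge $j$, if the Close has two slots; and
- $T_b$ for a team $b$ that is not a judge, or $\{y'_j\}$ for a judge $j$, if the Close has one slot.

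**Step 4: $Q$ is not a challenge.**

In the challenge for $j$ and $a$, the tokens entering the ending are $T_a\cup T_j$. By Step 3, the TE slots leave either $\{y'_j\}$ or $T_a$.

The first is impossible. The last subelection involving another token would have to be won by $y'_j$, and $y'_j$ never wins an unscripted subelection against another token.

In the second case, $y_j$ is eliminated and no member of $T_a$ is. So $y_j$ loses a subelection containing at most one member of $T_a$. But $y_j$ wins every such subelection, by (E1) or by the ranking.

**Step 5: $Q$ is not a test.**

Suppose that $Q$ is a test for $(D,v,\sigma)$. Let $W_i$ be the set of grid tokens sent to $\mathrm{End}_i$, so that $W_1,\dots,W_4$ partition $T_D$. Put $L_3=L_4=\emptyset$. By Steps 2 and 3, every ending is normal, and the TE slots of $\mathrm{End}_i$ eliminate exactly $L_i\cup W_i$.

If this set is nonempty, the last subelection that meets it must be won by a token of $j_i$. Only (E1) permits that. So this subelection contains exactly one member $x$ of $L_i\cup W_i$, and $j_i$ covers the team of $x$.

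For $i=3,4$ there is only one TE slot, so $\|W_i\|\le1$.

For $i=1,2$ we have $\|L_i\|\ge4$. All members of $L_i\cup W_i$ other than $x$ are eliminated in the first TE slot. Exception (E1) does not apply there, so the winner lies in $L_i\cup W_i$ and must be $x$. No token of $j_i$ takes part, since it would be eliminated. The first subelection is therefore exactly $L_i\cup W_i$.

By (E2), $x$ is the token of $\ell_{g_i(W_i)}$. Since $j_i$ covers that team, we get $g_1(W_1)=v$ and $g_2(W_2)=\sigma$. Thus $D,W_1,W_2$ is a violation, which is a contradiction. ∎

This completes the proof of Theorem 3.1. To pass to plurality, we use a special case of Saari's results on the outcomes of subelections [16], and include a proof. The plurality winners are the candidates ranked first by the largest number of votes.

**Lemma 3.5.** *Let $f$ be a selective choice function on $C$. There is a collection $V$, containing every linear order of $C$, such that the plurality winner set of $(X,V)$ is $f(X)$ for every $X\subseteq C$.*

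**Proof.** Start with one copy of each linear order. For distinct $x,y\in X$, define a *transfer from $x$ to $y$ in $X$* as follows. Add one more copy of every order. Choose one added vote that ranks $C-X$ first, then $x$, then $y$, and swap $x$ and $y$ in that vote.

In a subelection $Y$, a transfer adds the same number of points to everyone, except that it moves one point from $x$ to $y$ if $\{x,y\}\subseteq Y\subseteq X$.

Treat the sets $X$ with $\|X\|\ge2$ in order of nonincreasing size. For each one, choose $x\in X-f(X)$. Make transfers from $x$ to the members of $f(X)$ until their scores in $X$ are equal and exceed all other scores. This changes no score difference in any set treated earlier. ∎

**Theorem 3.6.** *Fix $M\in\{\mathrm{UW},\mathrm{NUW}\}$. Given candidate schemes $s,t$ of depth at most 10, deciding whether CC-$s$-$M$ is contained in CC-$t$-$M$ is $\Pi^0_1$-complete, both in the general case and for plurality.*

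**Proof.** Take $s=P^*$ and $t=Q^*$. If $K$ is not fillable, the containment holds for every election system by part 1 of Theorem 3.1. If $K$ is fillable, it fails for plurality by part 2 and Lemma 3.5. Fact 2.3 gives hardness, and membership was noted in Section 2. ∎

We next turn containment into collapse. In destructive control, once the focus candidate is eliminated in one branch, the other branches are irrelevant. So $\parallel$ in effect lets the chair choose between schemes. Also, a defeat in the final can be moved to the first round, which is the observation behind the collapses of [12].

**Theorem 3.7.** *Fix $M\in\{\mathrm{UW},\mathrm{NUW}\}$. Given schemes $s,t$ of depth at most 12, deciding whether DC-$s$-$M$ and DC-$t$-$M$ collapse in the general case is $\Pi^0_1$-complete. The problem remains undecidable if one quantifies only over neutral systems with polynomial-time winner problems.*

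**Proof.** For a candidate scheme $R$, put
$$\mathrm{Wrap}(R)=\big(\mathrm{TP}\otimes(\mathrm{TP};R)\big);(\mathrm{TP}\otimes\mathrm{TP}\otimes\mathrm{TP}).$$
Let
$$t=\mathrm{Wrap}(Q^*)\parallel\mathrm{TE}\parallel\mathrm{Bye},\qquad s=\mathrm{Wrap}(P^*)\parallel t.$$
Both have depth 12. DC-$t$-$M$ is always contained in DC-$s$-$M$, since $\mathrm{Wrap}(P^*)$ can be left empty.

*Suppose that $K$ is not fillable.* Fix any election system and a run of $s$ that succeeds against the focus candidate $d$. We find a successful run of $t$.

- If $d$ is eliminated in $\mathrm{Wrap}(P^*)$, send the same set to $\mathrm{Wrap}(Q^*)$ and give the others byes. Part 1 of Theorem 3.1 holds for every vote collection, so $d$ can again be eliminated.
- If $d$ is eliminated in the part $t$, repeat that part of the run and give the others byes.
- If $d$ reaches the final $Y$, then $d$ is not its unique winner. Send $Y$ to the separate TE slot of $t$ and give the others byes.

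So the two types collapse.

*Suppose that $K$ is fillable.* Take $C,p,f$ from Theorem 3.1, and take $n\ge7$ votes that realize $f$ as in Lemma 3.5. Add two candidates $d,d'$, and let $C^+=C\cup\{d,d'\}$. Let $V$ consist of the following $3n+3$ votes:

- the *core*, which consists of the $n$ given votes with $d$ inserted first and $d'$ last;
- three copies of one order beginning $p>d>d'$;
- $2n$ copies of one order beginning $d>d'$.

Let $\mathcal E$ be plurality with three exceptions.

- **(a)** An election with fewer than seven votes has no winners.
- **(b)** In an election isomorphic to $(C^+,\text{core})$, everyone wins except the common first choice and the common last choice.
- **(c)** A two-candidate election whose votes split $n$ to $1$ has no winners.

This system is neutral. Its winner problem is in P, since the election in (b) is fixed.

Among the subelections of $(C^+,V)$, exception (b) applies only to $(C^+,\text{core})$ itself. Indeed, an isomorphic subelection has more than two distinct votes, so it includes a core vote. It has a common last choice, so it includes only core votes.

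Only three votes rank anyone above $d$, and they rank only $p$ there. Hence any subelection containing $d$ has winner set $\{d\}$, $\emptyset$, or, in case (b), $C$. If it has more than $n+1$ votes, its winner set is $\{d\}$.

Consider a run of $\mathrm{Wrap}(R)$ on $(X,V)$, where $d\in X$. In the first stage, one side receives more than $n+1$ votes and has outcome $\{d\}$. The other side has outcome $\emptyset$, $\{d\}$, $C$, or an outcome of $R$ on $C$ under $f$.

In the second stage, some part receives at least $n+1$ votes. Candidate $d$ wins that part unless (c) applies. So $d$ can be eliminated only if the first stage has outcome $\{d,p\}$, and this requires that $\{p\}$ be an outcome of $R$ on $C$ under $f$.

That requirement fails for $R=Q^*$. Since $d$ uniquely wins every subelection that contains $d$ and uses all of $V$, we have $(C^+,V,d)\notin\mathcal E\text{-DC-}t\text{-}M$.

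In $s$, however, the chair can send everyone to $\mathrm{Wrap}(P^*)$ and give exactly the core to the side $\mathrm{TP};P^*$. The first stage can then have outcome $\{d,p\}$. He divides $V$ into three parts that each split $n$ to $1$, and $d$ is eliminated. So the types separate under $\mathcal E$, and Fact 2.3 completes the proof. ∎

**Corollary 3.8.** *Consider the general case for the types of Theorem 3.7.*

1. *No computable function of $s$ and $t$ bounds the number of candidates plus votes in a smallest input that separates the two types under some election system.*
2. *Every consistent, effectively axiomatized extension of Peano arithmetic fails to prove some true collapse.*

**Proof.** Up to renaming, there are finitely many inputs of bounded size, each with finitely many assignments of winner sets to its subelections. A computable bound would therefore decide collapse.

A theory as in part 2 proves every true separation, since separations have finite, checkable witnesses. By consistency, every collapse that it proves is true. If it proved all true collapses, they would be recursively enumerable, contrary to Theorem 3.7. ∎

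Our reduction uses the fact that at most one candidate survives a TE slot. Without such slots, the picture for constructive, unique-winner candidate types is simple.

The *routes* of a candidate scheme are sequences of slots, defined as follows. Bye has only the empty route, and a slot has the route consisting of itself. The routes of $s\parallel t$ are those of $s$ together with those of $t$. A route of $s;t$ is a route of $s$ followed by a route of $t$. By induction, the runs of a candidate scheme are obtained exactly by assigning each candidate a route to follow until eliminated.

**Theorem 3.9.** *Let $s,t$ be candidate schemes without TE. In the general case, CC-$s$-UW is contained in CC-$t$-UW if and only if some injection from the slots of $s$ to those of $t$ takes routes to routes. The types collapse if and only if some bijection between the slots takes the routes of $s$ onto those of $t$.*

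**Proof.** Given such an injection $\psi$, replace each candidate's route by its image. By induction along the precedence order of $s$, slot $\psi(\alpha)$ holds the same subelection as $\alpha$. So the outcome is unchanged.

For the converse, let $\omega$ be the last slot of $s;\mathrm{TP}$. For every nonempty prefix $\pi$ of a route of $s;\mathrm{TP}$, create candidates $x_\pi$ and $y_\pi$, each with itinerary $\pi$. Add a candidate $p$ whose itinerary is some complete route.

Let $X_\alpha$ be the set of candidates whose itineraries include $\alpha$. These sets are distinct. Indeed, for $\alpha\ne\beta$ we may assume that $\beta$ does not precede $\alpha$, and then any $x_\pi$ with $\pi$ ending in $\alpha$ lies in $X_\alpha-X_\beta$. Put
$$f(X_\alpha)=X_\alpha-\{x_\pi,y_\pi\mid\pi\text{ ends in }\alpha\}.$$
In every other set, let the winners be its members of the form $x_\pi$. Take an election system that ignores the votes and applies $f$.

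Following the itineraries gives outcome $X_\omega$ for $s$, and $X_\omega$ is the only set in which $p$ wins uniquely. If the containment holds, some run of $t$ also has outcome $X_\omega$.

If $\pi$ ends in $\alpha\ne\omega$, then $x_\pi$ can be eliminated only in $X_\alpha$. So $X_\alpha$ is held in exactly one slot $\psi(\alpha)$ of $t$, and $\psi$ is injective.

Let $\rho$ be a route of $s$. Candidate $y_{\rho\omega}$ survives the run of $t$. It takes part in $X_\alpha$ for each $\alpha$ on $\rho$, and any other subelection would eliminate it. If $\alpha$ comes before $\beta$ on $\rho$, let $\pi$ be the prefix of $\rho$ ending in $\beta$. Then $x_\pi$ takes part in both $X_\alpha$ and $X_\beta$ and is eliminated in the latter, so $X_\alpha$ is held first. Thus $y_{\rho\omega}$ follows $\psi(\rho)$, which is therefore a route of $t$.

For collapse, injections in both directions force equal numbers of slots and equal numbers of routes. ∎

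### 3.2 Veto

The veto winners are the candidates ranked last by the smallest number of votes.

**Theorem 3.10.** *The containment problem of Theorem 3.6 is $\Pi^0_1$-complete for veto.*

**Proof.** In the proof of Lemma 3.5, make the transfers in the opposite direction, until the members of $f(X)$ have equal plurality scores that are lower than all others in $X$. Then reverse every vote. The veto winner set of each $X$ is now $f(X)$, and the proof of Theorem 3.6 applies. ∎

### 3.3 Approval Voting

In approval voting, each vote approves a subset of the candidates, and those with the most approvals win. A candidate's score does not depend on who else takes part, so there is no analogue of Lemma 3.5.

**Theorem 3.11.** *Under approval voting, collapse and containment are decidable for all types given by candidate schemes, whether constructive or destructive, and in both winner models.*

**Proof.** List the candidates in order of nondecreasing score. Encode this list as a word whose letters record whether a candidate's score exceeds the previous one and whether that candidate is the focus. The words that arise are exactly those with one focus mark and no increase mark on the first letter.

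Treat candidate sets as sets of positions. The statements "$Y$ is the winner set of $X$" and "$Y$ has exactly one member" are first-order definable. By induction on Definition 2.1, "$Y$ is an outcome of $s$ on $X$" is definable in monadic second-order logic, and hence so is each type.

By the Büchi–Elgot theorem [2, 7], one can compute from a monadic second-order sentence a finite automaton accepting exactly the finite words that satisfy it. Inclusion between the languages of finite automata is decidable. ∎

## 4 Related Work

Bartholdi, Tovey, and Trick [1] introduced electoral control. Hemaspaandra, Hemaspaandra, and Rothe [13] added destructive control and the two tie rules. Erdélyi, Hemaspaandra, and Hemaspaandra [8] introduced partitions into more than two parts, and their $k$-partition of voters is the scheme $\tau\otimes\cdots\otimes\tau$. Faliszewski, Hemaspaandra, and Hemaspaandra [9] studied attacks that combine addition, deletion, and bribery.

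The seven general collapses are due to Hemaspaandra, Hemaspaandra, and Menton [12]. Our starting point is the classification by Carleton et al. [4], who also compared the search complexities of collapsing types [3]. The closest recent work is by Chavrimootoo et al. [6]. They give axiomatic conditions for separations, characterize certain collapses among the nonpartition types, and study seven further election systems. These papers concern the standard types. We know of no earlier study of the decidability of collapse or containment when the types themselves are the input.

Several of our ideas have precedents elsewhere. Gafni and Koutsoupias [10] and Herlihy and Rajsbaum [14] used loop contractibility to prove that solvability of distributed tasks is undecidable. Lemma 3.2 adapts their idea, with subelections in place of processes. Saari [16] showed that plurality outcomes on different candidate subsets can be prescribed independently. The proof of Theorem 3.9 follows the canonical-instance method of Chandra and Merlin [5]. Equational questions about series-parallel expressions, under a different semantics, were studied by Gischer [11].

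## 5 Comments on Checking

No proof here relies on computer search, and none has been machine-checked. Beyond elementary topology and computability, the results used without proof are the Novikov–Boone theorem and the Büchi–Elgot theorem, in the forms stated above. The schemes we build are very large, and we have not tried to minimize their depth.

## 6 Conclusions and Open Problems

The following table summarizes our results.

| Election systems | Types | Question | Result |
|---|---|---|---|
| General case | Destructive, at most 13 rounds | Collapse | $\Pi^0_1$-complete |
| General case; plurality; veto | Constructive candidate types, at most 11 rounds | Containment | $\Pi^0_1$-complete |
| General case | Constructive UW candidate types without TE | Both | Characterized by routes |
| Approval | All candidate types | Both | Decidable |

Thus the classification in [4] cannot be extended by any algorithm to all multi-round partition types, whether in the general case, for plurality, or for veto.

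Several questions remain. For plurality and veto we have proved undecidability of containment, and not of collapse between two single schemes. Collapse for these systems is undecidable if a type may offer the chair a choice of two schemes, since $\mathcal T\cup\mathcal T'=\mathcal T'$ says exactly that $\mathcal T\subseteq\mathcal T'$. We do not know whether that choice can be removed. We also do not know whether general-case collapse is decidable for constructive types given by single schemes. Finally, it would be interesting to find the least number of rounds at which undecidability appears, and to settle the case in which every subelection uses TE.

## References

[1] J. Bartholdi III, C. Tovey, and M. Trick. How hard is it to control an election? *Mathematical and Computer Modelling*, 16(8/9):27–40, 1992.

[2] J. R. Büchi. Weak second-order arithmetic and finite automata. *Zeitschrift für mathematische Logik und Grundlagen der Mathematik*, 6:66–92, 1960.

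[3] B. Carleton, M. Chavrimootoo, L. Hemaspaandra, D. Narváez, C. Taliancich, and H. Welles. Search versus search for collapsing electoral control types. arXiv:2207.03049, 2022.

[4] B. Carleton, M. Chavrimootoo, L. Hemaspaandra, D. Narváez, C. Taliancich, and H. Welles. Separating and collapsing electoral control types. arXiv:2207.00710, 2022; revised 2024.

[5] A. Chandra and P. Merlin. Optimal implementation of conjunctive queries in relational data bases. In *Proceedings of STOC*, 1977.

[6] M. Chavrimootoo, I. Clingerman, E. Ferland, E. Gibson, L. Hemaspaandra, Q. Luu, D. Narváez, and Y. Wang. Axiomatic tools for separating electoral control types, with applications to concrete systems. arXiv:2606.12039, 2026.

[7] C. Elgot. Decision problems of finite automata design and related arithmetics. *Transactions of the American Mathematical Society*, 98:21–51, 1961.

[8] G. Erdélyi, E. Hemaspaandra, and L. Hemaspaandra. More natural models of electoral control by partition. arXiv:1410.2652, 2014.

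[9] P. Faliszewski, E. Hemaspaandra, and L. Hemaspaandra. Multimode control attacks on elections. *Journal of Artificial Intelligence Research*, 40:305–351, 2011.

[10] E. Gafni and E. Koutsoupias. Three-processor tasks are undecidable. *SIAM Journal on Computing*, 28(3):970–983, 1999.

[11] J. Gischer. The equational theory of pomsets. *Theoretical Computer Science*, 61:199–224, 1988.

[12] E. Hemaspaandra, L. Hemaspaandra, and C. Menton. Search versus decision for election manipulation problems. *ACM Transactions on Computation Theory*, 12(1), 2020.

[13] E. Hemaspaandra, L. Hemaspaandra, and J. Rothe. Anyone but him: The complexity of precluding an alternative. *Artificial Intelligence*, 171(5–6):255–285, 2007.

[14] M. Herlihy and S. Rajsbaum. The decidability of distributed decision tasks. In *Proceedings of STOC*, 1997.

[15] J. Rotman. *An Introduction to the Theory of Groups*, 4th edition. Springer, 1995.

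[16] D. Saari. A dictionary for voting paradoxes. *Journal of Economic Theory*, 48(2):443–475, 1989.
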